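# On the underestimation of moderate large deviation probabilities by the bootstrap

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 60F10, 60E15, 62G09.
*Key words and phrases.* Moderate large deviations, bootstrap, arbitrary statistics, Efron–Stein inequality, coupling.

**Summary.** Let $V$ be a statistic of $n$ i.i.d. observations and $V^*$ its bootstrap copy. We compare the unconditional probability $p^*=P(|V^*-V|>b)$ with $p=\inf_aP(|V-a|>b)$, assuming nothing about $V$ or the distribution. For bootstrap samples of size $n$, if $p\to0$ and $\log p=o(n)$, then $p^*\ge p^{\kappa+o(1)}$. Here $\kappa$ is an explicit constant, $3.83<\kappa<4$, and it is attained. If the bootstrap probabilities satisfy a moderate deviation upper bound with a convex rate function, then the true ones satisfy it with the rate divided by $e$. This constant is attained as well.

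**1. Introduction.** Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from a probability measure $P$ on a measurable space $S$. Draw indices $\mathbf j=(j_1,\dots,j_k)$ uniformly from $\{1,\dots,n\}$, independently of each other and of $X$, and put $X^*=(X_{j_1},\dots,X_{j_k})$. A statistic is any real measurable function $V$ of a finite sample. We write $V=V(X)$, $V^*=V(X^*)$ and
$$
p(b)=\inf_{a\in R}P(|V-a|>b),\qquad p^*(b)=P(|V^*-V|>b).
$$
The second probability is taken over both $X$ and $\mathbf j$, so it is the mean of the usual bootstrap estimate of the tail. The centre $a$ has to be left free, because the value at $P$ of an arbitrary functional need not be related to its values at empirical measures.

Ermakov (1996) obtained the large and moderate large deviation asymptotics for the pair formed by the empirical and the bootstrap empirical measures. For $k=n$ and differentiable functionals with a bounded influence function, his Example 3.1 gives
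$$
\log p^*(b_n)\sim\log p(b_n),\qquad b_n\to0,\quad nb_n^2\to\infty. \tag{1.1}
$$
His Example 3.3 shows that for powers of norms the bootstrap overestimates the deviation probabilities. This raises the question of how far it can err in the dangerous direction, by underestimating them. We answer this question for all statistics at once. The worst value of $\log p^*/\log p$ in the moderate zone is a constant $\kappa\in(3.83,4)$ (Section 2). For convex rate functions the worst loss is the factor $e$ (Section 3).

The unconditional deviations of the bootstrap have also been studied by Chaganty (1997), Ermakov (2012) and Trashorras and Wintenberger (2014). Those results reach a statistic through its continuity or differentiability in a topology on measures. Wood (2000) treats relative errors for the mean, and Maillard and Saumard (2026) treat concentration of the bootstrap empirical process. The model for a statement about arbitrary statistics is the inequality of Efron and Stein (1981) for the jackknife variance. Its exponential versions (Boucheron, Lugosi and Massart (2003)) are expressed through changes of single observations, and do not compare tail probabilities with those of a resample.

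The closest known tool is reverse hypercontractivity (Borell (1982), Mossel, Oleszkiewicz and Sen (2013); see Nair and Wang (2017) for the binary erasure channel). Applied to two conditionally independent samples that contain the same resampled points, it gives a bound of our type with some finite exponent. That route cannot give an exponent below $2e>5.4$, as one sees on the two tails of a sum. The new point here is the exact values. We use a sequential coupling of the kind introduced by Marton (1986), and the standard tensorization argument from the theory of hypercontractivity.

Throughout, $\epsilon\in(0,1)$, $\rho=1-\epsilon$, $0\log0=0$, and
$$
\varphi(u)=u\log u-u+1,\qquad K_\epsilon(s)=s\log\frac s\rho+(1-s)\log\frac{1-s}\epsilon,\qquad K=K_{1/e}.
$$
The letter $c$ denotes positive constants and $\chi_A$ the indicator of $A$.

**2. Moderate large deviation probabilities of arbitrary statistics.** In this section $k=n$. For $0<m<1$ and $u,v\ge0$ put
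$$
D_m(u,v)=m\varphi(u)+(1-m)\varphi(v)-\varphi(mu+(1-m)v).
$$
This function is homogeneous of degree one and positive for $u\ne v$. Define
$$
L(m)=\max_{0\le s\le1-1/e}\frac{K(s)}{D_m(s,1)},\qquad \kappa=1+\inf_{0<m<1}L(m). \tag{2.1}
$$

**Theorem 2.1.** *We have $3.83<\kappa<4$. For every $\kappa'>\kappa$ there is $c>0$, depending only on $\kappa'$, such that*
$$
p^*(b)\ge c\,p(b)^{\kappa'}-e^{-cn} \tag{2.2}
$$
*for all $n$, $P$, $V$ and $b>0$. In particular, for any sequence of statistics and thresholds with $p(b_n)\to0$ and $\log p(b_n)=o(n)$,*
$$
\limsup_{n\to\infty}\frac{\log p^*(b_n)}{\log p(b_n)}\le\kappa .
$$

**Theorem 2.2.** *Let $P$ be uniform on $[0,1]$, and let $b_n>0$, $b_n\to0$, $nb_n^2\to\infty$. There are statistics $V_n$, depending only on the empirical measure, such that*
$$
\lim_{n\to\infty}(nb_n^2)^{-1}\log p(b_n)=-1,\qquad \lim_{n\to\infty}(nb_n^2)^{-1}\log p^*(b_n)=-\kappa .
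$$

*Remark.* The statistics in Theorem 2.2 can be taken to be weakly continuous functionals of the empirical measure. Indeed, by the theorems of Lusin and Tietze, there is such a functional that reproduces both $V_n$ and $V_n^*$ outside an event of probability $e^{-n}$. Thus (1.1) requires regularity that is uniform in $n$.

The following examples show that the other features of (2.2) are necessary too. In all of them $P$ is uniform on $[-1,1]$, so $X$ has no ties almost surely. A resample without ties is a permutation of $X$.

**Example 2.1. Large deviations.** On samples without ties let $V=2$ if all points are positive, $V=-2$ if all are negative, and $V=0$ otherwise. On samples with ties let $V=-1$ if all points are negative, and $V=1$ otherwise. Then $p(1)\ge2^{-n}$ and $p^*(1)=0$. So the term $e^{-cn}$ cannot be removed, and no power bound holds throughout the large deviation zone.

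**Example 2.2. The threshold.** Let $V=\operatorname{sign}\sum x_i$ on samples without ties and $V=0$ on the others. Then $p^*(1)=0$, while $p(b)=1/2$ for all $b<1$. So $p(b)$ cannot be replaced in (2.2) by $p(\lambda b)$ with $\lambda<1$.

**Example 2.3. The opposite inequality.** If $V$ is the indicator that the sample has ties, then $p(1/2)=0$ and $p^*(1/2)=1-n!/n^n$. So only a lower bound for $p^*$ can hold in general.

**3. Exponential moments and convex rate functions.** Now the size of the resample may differ from $n$. For $\nu>0$ put
$$
q(\nu)=\begin{cases}e^{-\nu},&\nu\ge\log2,\\ (1+\nu/\log2)^{-1},&\nu\le\log2.\end{cases}
$$
Equivalently, $1/q(\nu)=\max\{e^\nu,\,1+\nu/\log2\}$. Let $V'$ be an independent copy of $V(X)$. For a resample of Poisson size we have an inequality with no remainder.

**Theorem 3.1.** *Let $k$ be a Poisson variable with mean $\nu n$, independent of the observations and the indices, and let $q=q(\nu)$. Then, for all $n$, $P$ and $V$,*
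$$
E\cosh(V^*-V)\ge\big(E\cosh q(V-V')\big)^{1/(2q)}. \tag{3.1}
$$
*For each $n$ and $\nu$, the number $q(\nu)$ is the largest for which this holds for all $P$ and $V$.*

For a nonrandom size it has the following consequence.

**Theorem 3.2.** *Let $k/n\to\nu\in(0,\infty)$, $b_n>0$, $b_n\to0$, $nb_n^2\to\infty$, and let $V_n$ be arbitrary statistics. Suppose that for a convex function $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$,*
$$
\limsup_{n\to\infty}(nb_n^2)^{-1}\log p^*(yb_n)\le-R(y)\quad\text{for all }y>0. \tag{3.2}
$$
*Then*
$$
\limsup_{n\to\infty}(nb_n^2)^{-1}\log p(xb_n)\le-q(\nu)R(x)\quad\text{for all }x>0. \tag{3.3}
$$
*If $\nu\ge\log2$, and in particular if $k=n$, the factor $q(\nu)=e^{-\nu}$ cannot be increased.*

Both optimality statements come from one example.

**Example 3.1. Sum over distinct values.** Let $P$ be uniform on $[-1,1]$ and let $V=M\sum\operatorname{sign}x$, where the sum is over the distinct points of the sample. Then $V-V^*$ is $M$ times the sum of the signs of the observations that were not drawn.

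In the setting of Theorem 3.1 each observation is omitted independently with probability $\epsilon=e^{-\nu}$. Inequality (3.1) with an arbitrary $q>0$ then reads
$$
\rho+\epsilon\cosh M\ge(\cosh qM)^{1/q}.
$$
Letting $M\to0$ gives $q\le\epsilon$. Letting $M\to\infty$ gives $\epsilon/2\ge2^{-1/q}$, that is, $1/q\ge1+\nu/\log2$. Hence $q\le q(\nu)$.

In the setting of Theorem 3.2 take $M=1/n$. Let $I=\{j_1,\dots,j_k\}$. The bounded differences inequality (McDiarmid (1989)) shows that for each $\delta>0$ and all large $n$,
$$
P\big(\big||I|/n-(1-e^{-\nu})\big|>\delta\big)\le e^{-cn}. \tag{3.4}
$$
Hoeffding's inequality, applied conditionally on $I$, now gives (3.2) with $R(y)=e^\nu y^2/2$. On the other hand, $V(X)$ is a mean of $n$ independent signs, and $p(xb_n)$ lies between $P(V>xb_n)$ and $2P(V>xb_n)$. So $(nb_n^2)^{-1}\log p(xb_n)\to-x^2/2=-e^{-\nu}R(x)$.

**4. Proofs of Theorems 2.1 and 2.2.** For $I\subset\{1,\dots,n\}$ let $E_If$ be the function obtained from $f(x_1,\dots,x_n)$ by integrating out the coordinates outside $I$. The only property of $V^*$ used in the lower bounds is that it is a function of $\mathbf j$ and of $X_I=(X_i)_{i\in I}$, where $I=\{j_1,\dots,j_k\}$. Let $I_\epsilon$ be a random set, independent of $X$, which contains each index independently with probability $\rho$.

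**Lemma 4.1.** *If $p(b)>0$, there is $a$ such that the events $A=\{V\le a\}$ and $B=\{V>a+2b\}$ both have probability at least $p(b)/2$.*

*Proof.* Take the least $a$ with $P(V\le a)\ge p(b)/2$. Then $P(V<a)\le p(b)/2$. Using the centre $a+b$ we get $p(b)\le P(V<a)+P(B)$. ∎

**Lemma 4.2.** *Let $\Psi$ be a set function with values in $[0,M]$, nonincreasing under inclusion. Let $k\le\nu n$ and $\epsilon=e^{-\nu'}$, where $\nu'>\nu$. Then $E\Psi(I)\ge E\Psi(I_\epsilon)-Me^{-cn}$ with $c=c(\nu,\nu')>0$.*

*Proof.* Realize $I_\epsilon$ as $\{j_1,\dots,j_N\}$, where $N$ is Poisson with mean $\nu'n$. If $N\ge k$, then $I\subset I_\epsilon$. Finally, $P(N<k)\le e^{-cn}$ by Chernoff's bound. ∎

We now study the constant (2.1). Unless another value is specified, $\epsilon=1/e$. For $0\le s\le\rho$,
$$
K(s)=\sup_{0<z\le1}\{s\log z-\log(\epsilon+\rho z)\}, \tag{4.1}
$$
and the supremum is attained at $z=s\epsilon/((1-s)\rho)$, as a limit if $s=0$. By homogeneity, if $v>0$ and $0\le u\le\rho v$, then
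$$
vK(u/v)\le L(m)D_m(u,v)\le L(m)\big(m\varphi(u)+(1-m)\varphi(v)\big). \tag{4.2}
$$
Both are equalities when $u/v$ is a maximizer in (2.1) and $mu+(1-m)v=1$.

**Lemma 4.3.** *The infimum in (2.1) is attained at some $m_0\in[1/2,\rho]$, and $3.83<\kappa<4$. There are numbers $\lambda_l\ge0$, $v_l>1$ and $0\le u_l\le\rho v_l$, $l=1,2$, such that*
$$
\sum_l\lambda_l\varphi(u_l)=\sum_l\lambda_l\varphi(v_l)=1,\qquad\sum_l\lambda_lv_lK(u_l/v_l)=\kappa-1. \tag{4.3}
$$

*Proof.* For $m\in[1/2,\rho]$ and $s\in[0,\rho]$ put $v=1/(ms+1-m)$, $u=sv$ and $\Delta(m,s)=\varphi(u)-\varphi(v)$. Then $mu+(1-m)v=1$ and $u<1<v$. Write $u=1-y$.

If $m=1/2$, then $v=1+y$, and $\Delta\ge0$ because $\varphi''$ decreases. If $m=\rho$, then $v=1+(e-1)y$. The function $\varphi(1+(e-1)y)-\varphi(1-y)$ vanishes at $y=0$ together with its derivative, vanishes at $y=1$, and is first convex and then concave. It is therefore nonnegative on $[0,1]$, so $\Delta\le0$.

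Consider the set of $m\in[1/2,\rho]$ for which some maximizer $s$ in (2.1) has $\Delta\ge0$, and the corresponding set with $\Delta\le0$. These sets are closed, nonempty and cover the interval, so they have a common point $m_0$. Let $(u_1,v_1)$ and $(u_2,v_2)$ correspond to the two maximizers at $m_0$. Since their values of $\Delta$ have opposite signs, we can choose $\lambda_l\ge0$ satisfying the first two equalities in (4.3). By (4.2), the last sum in (4.3) equals $L(m_0)$ and does not exceed $L(m)$ for any $m\in(0,1)$. This proves $L(m_0)=\kappa-1$ and (4.3).

For $u=0.15$ and $v=2.24$ we have $vK(u/v)>1.608$ and $\max\{\varphi(u),\varphi(v)\}<0.567$. Hence (4.2) gives $\kappa>3.83$.

It remains to show that $L(2/3)<3$. Let $0\le s<\rho$, $v=3/(2s+1)$ and $u=sv$, so that $3D_{2/3}(u,v)=2\varphi(u)+\varphi(v)$. Write the maximizer in (4.1) as $z=y^2$, $0\le y<1$. Applying the inequality $u\log y\le\varphi(u)+y-1$ twice, we get
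$$
vK(s)=2u\log y+v\log\frac1{\epsilon+\rho y^2}\le2\varphi(u)+\varphi(v)+2y-3+\frac1{\epsilon+\rho y^2}.
$$
The sum of the last three terms is negative, because
$$
(3-2y)(\epsilon+\rho y^2)-1=(1-y)(2\rho y^2-\rho y+3\epsilon-1)
$$
and the quadratic factor is at least $(25\epsilon-9)/8>0$. Thus $K(s)<3D_{2/3}(s,1)$ for $s<\rho$, and trivially for $s=\rho$. By compactness, $L(2/3)<3$. ∎

Put $\alpha=m_0(\kappa-1)$ and $\beta=(1-m_0)(\kappa-1)$. Since $\kappa-1>e$, we have $\alpha\ge\beta\ge1$. The next lemma supplies the rule for the coupling.

**Lemma 4.4.** *For each $\eta>0$ there is $\epsilon\in(0.3,1/e)$ such that the symmetric function $r=r(u,v)=\min\{u,v,2\rho uv/(u+v)\}$, $r(0,0)=0$, satisfies*
$$
uK_\epsilon(r/u)\le(1+\eta)\big(\beta\varphi(u)+\alpha\varphi(v)\big)\quad\text{for all }u,v\ge0. \tag{4.4}
$$
*The left-hand side is taken to be zero when $u=0$.*

*Proof.* First let $\epsilon=1/e$. We show that
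$$
uK(r/u)\le(\kappa-1)D_{m_0}(v,u). \tag{4.5}
$$
By homogeneity we may take $u=1+w$ and $v=1-w$, $|w|\le1$. Put $\mu=2m_0-1\in[0,2\rho-1]$. From $\varphi(1-y)=\sum_{j\ge2}y^j/(j(j-1))$ we obtain
$$
D_{m_0}(v,u)=\sum_{j=2,4,\dots}(1-\mu^j)w^j\Big(\frac1{j(j-1)}+\frac{\mu w}{j(j+1)}\Big).
$$
All terms are nonnegative. Moreover, $(\kappa-1)(1-\mu^2)/2\ge e\cdot2\rho\epsilon=2\rho>1.26$ and $\mu<0.27$. Keeping two terms when $w\ge0$ and one term when $w\le0$, we find
$$
(\kappa-1)D_{m_0}(v,u)\ge\begin{cases}w^2(1.26+0.21w^2),&w\ge0,\\ w^2,&w\le0.\end{cases} \tag{4.6}
$$

Let $w_0=\epsilon/\rho=0.5819\ldots$ For $|w|\le w_0$ we have $r/u=\rho(1-w)$, so the left-hand side of (4.5) is $(1+w)w^2g(w)$, where
$$
g(w)=\frac{K(\rho(1-w))}{w^2}=\rho^2\int_0^1(1-y)K''(\rho-y\rho w)\,dy. \tag{4.7}
$$
The function $g$ is convex, since $K''(s)=1/(s(1-s))$ is convex. Also
$$
g(-w_0)=(e-1)^2\log\frac1\rho<1.36,\qquad g(0)=\frac{e-1}2<0.86,\qquad g(w_0)=(e-1)^2K(2\rho-1)<0.83 .
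$$
There are four cases.

i. Let $0\le w\le w_0$. By convexity $g(w)\le0.86-0.05w$. The inequality $(1+w)(0.86-0.05w)\le1.26+0.21w^2$ is equivalent to $0.40-0.81w+0.26w^2\ge0$. This polynomial decreases on $[0,0.582]$ and is positive at $0.582$.

ii. Let $-w_0\le w\le0$. By convexity $g(w)\le0.86(1-w)$, so the left-hand side of (4.5) is at most $0.86w^2$.

iii. Let $w<-w_0$. Then $r=u$, and the left-hand side is $(1+w)K(1)$. This does not exceed its value at $-w_0$, which by ii is at most $0.86w^2$.

iv. Let $w>w_0$. Then $r=v\le\rho u$, and (4.5) is the first inequality in (4.2) with $u$ and $v$ interchanged.

Together with (4.6), this proves (4.5).

Now let $\epsilon$ vary, with $m_0$ fixed. The quotient $uK_\epsilon(r/u)/D_{m_0}(v,u)$ extends to a continuous function of $(\epsilon,w)\in[0.3,0.4]\times[-1,1]$; near $w=0$ this follows from (4.7) and the series for $D_{m_0}$. By uniform continuity it is at most $(1+\eta)(\kappa-1)$ for all $\epsilon$ close to $1/e$. Finally, $(\kappa-1)D_{m_0}(v,u)\le\alpha\varphi(v)+\beta\varphi(u)$. ∎

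The main step is the following bound on the overlap of two events after part of the sample has been erased.

**Lemma 4.5.** *For every $\kappa'>\kappa$ there are $\epsilon<1/e$ and $c>0$ such that, for all $n$, $P$ and all measurable $A,B\subset S^n$,*
$$
E\min\{E_{I_\epsilon}\chi_A,E_{I_\epsilon}\chi_B\}\ge c\,\min\{P(A),P(B)\}^{\kappa'}. \tag{4.8}
$$

*Proof.* We may assume that the minimum on the right is positive, and we write it as $e^{-t}$. Choose $\eta>0$ with $(1+\eta)^3(\kappa-1)\le\kappa'-1$, and take $\epsilon$ and $r$ from Lemma 4.4.

*Two pointwise estimates.* Fix $U>1$ with $\varphi(U)\ge2U$. Then fix $\theta\in(0,1)$ so small that $(1+\theta)\epsilon^{-\theta}\le1+\eta$ and $(1-\theta)U^{-\theta}\ge(1+\eta)^{-1}$. Put
$$
\psi(s)=s\Big(\frac s\rho\Big)^\theta+(1-s)\Big(\frac{1-s}\epsilon\Big)^\theta,\qquad\varphi_\theta(u)=\frac{(1-\theta)u+\theta-u^{1-\theta}}\theta .
$$
Both $\psi-1$ and $K_\epsilon$ vanish at $\rho$ with their first derivatives, and $\psi''\le\theta(1+\theta)\epsilon^{-\theta}K_\epsilon''$. Hence
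$$
\psi(s)\le1+\theta(1+\eta)K_\epsilon(s),\qquad0\le s\le1. \tag{4.9}
$$
Similarly, $\varphi_\theta$ and $\varphi$ vanish at $1$ with their first derivatives, and $\varphi_\theta''(u)=(1-\theta)u^{-1-\theta}$. Hence $\varphi\le(1+\eta)\varphi_\theta$ on $[0,U]$. If $z=\max\{u,v\}>U$, then $K_\epsilon\le2$ and the convexity of $\varphi_\theta$ give
$$
uK_\epsilon(r/u)\le2z\le(1+\eta)z\varphi_\theta(U)/U\le(1+\eta)\varphi_\theta(z).
$$
Combining these facts with (4.4) and $\alpha,\beta\ge1$, we get, for all $u,v\ge0$,
$$
uK_\epsilon(r/u)\le(1+\eta)^2\big(\beta\varphi_\theta(u)+\alpha\varphi_\theta(v)\big). \tag{4.10}
$$

*The coupling.* We construct triples $(\xi_i,\zeta_i,\delta_i)\in S\times S\times\{0,1\}$ successively. Their law is denoted by $Q$ and their filtration by $\mathcal F_i$. Given $\mathcal F_{i-1}$, put
$$
u_i(x)=\frac{P(A\mid\xi_1,\dots,\xi_{i-1},x)}{P(A\mid\xi_1,\dots,\xi_{i-1})},\qquad v_i(x)=\frac{P(B\mid\zeta_1,\dots,\zeta_{i-1},x)}{P(B\mid\zeta_1,\dots,\zeta_{i-1})},
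$$
where the conditioning fixes the first coordinates of $X$. Let $r_i=r(u_i,v_i)$. With probability $\int r_i\,dP$ set $\delta_i=1$ and draw $\xi_i=\zeta_i$ with $P$-density proportional to $r_i$. Otherwise set $\delta_i=0$ and draw $\xi_i$ and $\zeta_i$ independently, with densities proportional to $u_i-r_i$ and $v_i-r_i$.

The conditional densities of $\xi_i$ and $\zeta_i$ given $\mathcal F_{i-1}$ are $u_i$ and $v_i$. Thus $\xi$ has the law $P(\cdot\mid A)$, $\zeta$ has the law $P(\cdot\mid B)$, and almost surely
$$
\prod_iu_i(\xi_i)=1/P(A),\qquad\prod_iv_i(\zeta_i)=1/P(B). \tag{4.11}
$$
Put
$$
M_i=\frac{r_i(\xi_i)}{\rho\,u_i(\xi_i)}\ \text{ if }\delta_i=1,\qquad M_i=\frac{u_i(\xi_i)-r_i(\xi_i)}{\epsilon\,u_i(\xi_i)}\ \text{ if }\delta_i=0,\qquad M=\prod_iM_i .
$$
Define $M'$ in the same way from $v_i$ and $\zeta_i$.

The conditional density of $(\xi_i,\delta_i)$ with respect to the product of $P$ and the Bernoulli law with mean $\rho$ is $u_i(\xi_i)M_i$. Identify $\delta$ with the set $\{i:\delta_i=1\}$. Integrating over the steps $n,n-1,\dots,1$ in turn and using (4.11), we obtain for every measurable $h\ge0$
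$$
Eh(X,I_\epsilon)\ge P(A)\,E_Q\big[h(\xi,\delta)/M\big]. \tag{4.12}
$$
The same holds with $B,\zeta,M'$ in place of $A,\xi,M$.

Let $\Gamma=\{(x,I):E_I\chi_A(x)\le E_I\chi_B(x)\}$. Membership in $\Gamma$ depends only on $I$ and $x_I$. So the left-hand side of (4.8) equals
$$
P(X\in A,\ (X,I_\epsilon)\in\Gamma)+P(X\in B,\ (X,I_\epsilon)\notin\Gamma).
$$
Since $\xi$ and $\zeta$ agree on $\delta$, the pairs $(\xi,\delta)$ and $(\zeta,\delta)$ belong to $\Gamma$ simultaneously. By (4.12), the left-hand side of (4.8) is therefore at least
$$
e^{-t}E_Q\big[1/\max\{M,M'\}\big]. \tag{4.13}
$$

*The size of $M$ and $M'$.* Put $G_i=\int\varphi_\theta(u_i)\,dP$ and $H_i=\int\varphi_\theta(v_i)\,dP$. These variables are $\mathcal F_{i-1}$-measurable. We have
$$
E_Q[u_i(\xi_i)^{-\theta}\mid\mathcal F_{i-1}]=1-\theta G_i\le e^{-\theta G_i},
$$
and, by (4.9) and (4.10),
$$
E_Q[M_i^\theta\mid\mathcal F_{i-1}]=\int u_i\psi(r_i/u_i)\,dP\le\exp\{\theta(1+\eta)^3(\beta G_i+\alpha H_i)\}.
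$$
Let $\tau=\theta^{-1}\log5$. Apply Markov's inequality to the corresponding supermartingales, and to their analogues for $\zeta$. By (4.11), each of the four inequalities
$$
\sum G_i\le t+\tau,\qquad\log M\le(1+\eta)^3\sum(\beta G_i+\alpha H_i)+\tau,
$$
$$
\sum H_i\le t+\tau,\qquad\log M'\le(1+\eta)^3\sum(\alpha G_i+\beta H_i)+\tau
$$
fails with probability at most $1/5$. Since $\alpha+\beta=\kappa-1$, with probability at least $1/5$ we have
$$
\log\max\{M,M'\}\le(\kappa'-1)(t+\tau)+\tau .
$$
Now (4.13) gives (4.8) with $c=e^{-\kappa'\tau}/5$. ∎

*Proof of Theorem 2.1.* The bounds for $\kappa$ are in Lemma 4.3. Assume $p(b)>0$, and take $a,A,B$ from Lemma 4.1. Conditionally on $\mathbf j$ and $X_I$, the value $V^*$ is fixed. If $V^*>a+b$, then $|V^*-V|>b$ on $A$. Otherwise $|V^*-V|>b$ on $B$. Therefore
$$
p^*(b)\ge E\Psi(I),\qquad\Psi(I)=\int\min\{E_I\chi_A,E_I\chi_B\}\,dP^n .
$$
The minimum is a concave function, so $\Psi$ is nonincreasing by Jensen's inequality. Lemma 4.2 with $\nu=1$ and Lemma 4.5 give (2.2). If $\log p(b_n)=o(n)$, the term $e^{-cn}$ is negligible, and the last assertion follows. ∎

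*Proof of Theorem 2.2.* Put $t=nb_n^2$, so that $t\to\infty$ and $t=o(n)$. Take $\lambda_l,u_l,v_l$ from Lemma 4.3. For large $n$ choose disjoint intervals $S_1,S_2\subset[0,1]$ of lengths $\lambda_lt/n$. For a sample, let $N_l$ be the number of its distinct points in $S_l$. Define the disjoint sets
$$
A=\{N_l\le u_l\lambda_lt,\ l=1,2\},\qquad B=\{N_l\ge v_l\lambda_lt,\ l=1,2\}.
$$
On samples without ties let $V_n=-2b_n$ on $A$, $V_n=2b_n$ on $B$, and $V_n=0$ elsewhere. On samples with ties let $V_n=-b_n$ on $A$ and $V_n=b_n$ elsewhere.

An interval of length $2b_n$ cannot contain both $\pm2b_n$. Also, $X\in A$ implies $X^*\in A$. Hence
$$
p(b_n)\ge\min\{P(A),P(B)\},\qquad p^*(b_n)=P(X\in B,\ X^*\in A).
$$
Keep only the multinomial term with $N_l=\lfloor u_l\lambda_lt\rfloor$. Stirling's formula and (4.3) give
$$
\log P(A)\ge-t\sum_l\lambda_l\varphi(u_l)+o(t)=-t+o(t).
$$
The same bound holds for $B$, with $N_l=\lceil v_l\lambda_lt\rceil$.

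Let $N_l^*$ be the counts for $X^*$, and put $\hat\rho=|I|/n$. For $y_l\ge1$ and $0<z_l\le1$,
$$
E\Big[\prod_ly_l^{N_l}z_l^{N_l^*}\,\Big|\,\mathbf j\Big]\le\exp\Big\{t\sum_l\lambda_l\big(y_l(1-\hat\rho+\hat\rho z_l)-1\big)\Big\}.
$$
By (3.4), $\hat\rho$ is within any fixed distance of $\rho=1-1/e$ outside an event of probability $e^{-cn}$. Markov's inequality with $y_l=v_l/(\epsilon+\rho z_l)$ therefore gives
$$
\limsup_{n\to\infty}t^{-1}\log p^*(b_n)\le-\sum_l\lambda_l\big(\varphi(v_l)+u_l\log z_l-v_l\log(\epsilon+\rho z_l)\big).
$$
Optimizing over $z_l$ by (4.1) and using (4.3), we see that the left-hand side is at most $-\kappa$.

We have shown that $\liminf t^{-1}\log p(b_n)\ge-1$ and $\limsup t^{-1}\log p^*(b_n)\le-\kappa$. Inequality (2.2), valid for every $\kappa'>\kappa$, turns these two bounds into the asserted limits. ∎

**5. Proofs of Theorems 3.1 and 3.2.** Both rest on the following inequality. We write $\|f\|_q=(Ef^q)^{1/q}$.

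**Lemma 5.1.** *Let $\epsilon=e^{-\nu}$ and $q=q(\nu)$. If $f,g$ are measurable functions on $S^n$, bounded and bounded below by a positive number, then*
$$
E\big(E_{I_\epsilon}f\cdot E_{I_\epsilon}g\big)^{1/2}\ge\big(\|f\|_q\|g\|_q\big)^{1/2}. \tag{5.1}
$$

*Proof.* Put $\gamma=q/(1-q)$. We first show that
$$
F(h)=(\epsilon+\rho e^h)^{-\gamma}+(\epsilon+\rho e^{-h})^{-\gamma}\le2,\qquad h\in R. \tag{5.2}
$$
The function $F$ is even and $F(0)=2$. Since $1/(\gamma+1)=1-q$, the derivative $F'(h)$ has the sign of
$$
\rho\sinh(qh)-\epsilon\sinh((1-q)h).
$$
If $\epsilon\le1/2$, then $q=\epsilon\le\rho$. This expression is then nonpositive for $h>0$, because $\sinh(x)/x$ increases. If $\epsilon>1/2$, then $q>1/2$, and $\sinh(qh)/\sinh((1-q)h)$ increases for $h>0$. So the sign of $F'$ can change only from minus to plus, and $F\le\max\{F(0),F(\infty)\}$. In this case $\gamma=\nu^{-1}\log2$ and $F(\infty)=\epsilon^{-\gamma}=2$. This proves (5.2).

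Let $n=1$. The left-hand side of (5.1) is $Z=\rho E(fg)^{1/2}+\epsilon(Ef\,Eg)^{1/2}$. Define a function $h$ on $S$ by $e^{2h}=g\,Ef/(f\,Eg)$. Then
$$
Z^2=E[f(\epsilon+\rho e^h)]\cdot E[g(\epsilon+\rho e^{-h})].
$$
Hölder's inequality gives $E[fw]\ge\|f\|_q(Ew^{-\gamma})^{-1/\gamma}$ for $w>0$. By (5.2) and the inequality between the arithmetic and geometric means,
$$
E(\epsilon+\rho e^h)^{-\gamma}\cdot E(\epsilon+\rho e^{-h})^{-\gamma}\le1 .
$$
Hence $Z^2\ge\|f\|_q\|g\|_q$.

For $n>1$, fix $I'=I_\epsilon\setminus\{1\}$ and $X_{I'}$. Apply the case $n=1$ to $E_{I'\cup\{1\}}f$ and $E_{I'\cup\{1\}}g$ as functions of $x_1$. Since $q<1$, Minkowski's inequality shows that their $q$-norms in $x_1$ are at least $E_{I'}\tilde f$ and $E_{I'}\tilde g$, where $\tilde f(x_2,\dots,x_n)=\|f(\cdot,x_2,\dots,x_n)\|_q$ and $\tilde g$ is defined likewise. Induction applied to $\tilde f$ and $\tilde g$ completes the proof. ∎

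*Proof of Theorem 3.1.* Truncating $V$ does not increase $|V^*-V|$. By Fatou's lemma we may therefore assume that $V$ is bounded. Conditionally on $k$, $\mathbf j$ and $X_I$, the expectation of $\cosh(V^*-V)$ is
$$
\tfrac12\big(e^{-V^*}E_Ie^V+e^{V^*}E_Ie^{-V}\big)\ge\big(E_Ie^V\cdot E_Ie^{-V}\big)^{1/2}. \tag{5.3}
$$
For a Poisson size $k$, the set $I$ has the law of $I_\epsilon$ with $\epsilon=e^{-\nu}$. Apply Lemma 5.1 to $f=e^V$ and $g=e^{-V}$, and note that $Ee^{qV}Ee^{-qV}=E\cosh q(V-V')$. This gives (3.1). Optimality was shown in Example 3.1. ∎

*Proof of Theorem 3.2.* Fix $x>0$ and put $t=nb_n^2$. It suffices to consider those $n$ for which $p=p(xb_n)>0$. Take $a,A,B$ from Lemma 4.1 with $b=xb_n$. Let $\lambda\ge0$ be the right derivative of $R$ at $x$. Put
$$
W=\lambda tb_n^{-1}\min\{(V_n-a)_+,\,2xb_n\},
$$
and let $W^*$ be the same function of $V_n^*$.

We have $|W^*-W|\le\lambda t\min\{|V_n^*-V_n|/b_n,\,2x\}$. Split $[0,2x]$ into finitely many short intervals, apply (3.2) at their left endpoints, and let the lengths tend to zero. This gives
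$$
\limsup_{n\to\infty}t^{-1}\log E\cosh(W^*-W)\le\sup_{y\ge0}(\lambda y-R(y))=\lambda x-R(x). \tag{5.4}
$$

The set function $\Psi(I)=\int(E_Ie^W\cdot E_Ie^{-W})^{1/2}dP^n$ is at most $e^{2\lambda xt}$. It is nonincreasing, because the geometric mean is concave. Fix $\nu'>\nu$ and put $q'=q(\nu')$. Recall that $W=0$ on $A$ and $W=2\lambda xt$ on $B$. By (5.3) and Lemmas 4.2 and 5.1, for large $n$,
$$
E\cosh(W^*-W)\ge\big(Ee^{q'W}Ee^{-q'W}\big)^{1/(2q')}-e^{2\lambda xt-cn}\ge(p/2)^{1/q'}e^{\lambda xt}-o(1).
$$
Comparing this with (5.4), whose right-hand side is nonnegative, we obtain $\limsup t^{-1}\log p\le-q'R(x)$. Letting $\nu'\downarrow\nu$ proves (3.3). Optimality for $\nu\ge\log2$ was shown in Example 3.1. ∎
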